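# How large can the non-Gaussian advantage be for bosonic Gaussian states?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomography of an $n$-mode bosonic Gaussian state takes $\Theta(n^2/\varepsilon^2)$ copies with unrestricted measurements, and at least a factor of order $n$ more with Gaussian ones. We make this comparison for all tasks at once. How many copies must Gaussian measurements consume to replace an arbitrary joint measurement on $N$ copies of an unknown Gaussian state?

We determine the worst-case answer for all $n$, $N$ and sufficiently small error $\varepsilon$. It is $nN^2/\varepsilon^2$ for a two-outcome measurement and $n^2N^2/\varepsilon^2$ for a general measurement. Preparing the $N$ copies anew from the data costs $n^3N^2/\varepsilon^2$ when $\varepsilon\ge e^{-n}$. These rates are tight up to constants and an additive calibration cost that depends on the energy only through iterated logarithms. The upper bounds use single-copy Gaussian measurements, and the lower bounds hold for all measurements with non-negative Wigner functions.

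In particular, after calibration, $O(n\log(2K)/\varepsilon^2)$ Gaussian measurements predict any $K$ bounded observables. Moreover, $O(n^2/\varepsilon^2)$ of them predict the full outcome distributions of any $e^{O(n)}$ single-copy measurements, a rate that no entangled non-Gaussian strategy can improve in the worst case. The quantities to be predicted must be independent of the data, and we do not bound the classical running time.

## 1 Introduction

Homodyne and heterodyne detection are the standard ways to read out a bosonic system. On a Gaussian state they reveal no more than samples from its Wigner distribution. Photon counting and other non-Gaussian measurements can reveal more, and it matters for sensing and benchmarking to know how much more.

Chen, Mele, Fanizza, Li, Mann, Huang, Chen and Preskill [1] studied this question for tomography. They proved that Wigner-positive measurements need $\Omega(n^3/\varepsilon^2)$ copies, nearly matching the Gaussian protocol of [2]. They also showed that a non-Gaussian measurement learns passive states from $\widetilde O(n^2/\varepsilon^2)$ copies. The unrestricted rate for all Gaussian states is now known to be $\Theta(n^2/\varepsilon^2)$ [3], and reaching it requires entanglement across copies [4, 5].

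Tomography is only one task. An experiment may instead test a property, estimate a fidelity, or predict the statistics of a detector. The general way to do such things with Gaussian measurements has been to learn the whole state first. Replacing an $N$-copy measurement in this way costs $n^3N^2/\varepsilon^2$ copies. We ask:

> *(1) How many Gaussian measurements can an arbitrary measurement on $N$ copies be worth?*
>
> *(2) Which predictions about a Gaussian state really require the $n^3$ copies of Gaussian tomography?*

Our answers are as follows (see also Table 1). The upper bounds omit an additive calibration cost $\Lambda$, defined in Section 2, which is zero for passive states.

1. **A tight formula.** Consider $K$ measurements on $N$ copies, each with at most $R$ outcomes. Predicting all their outcome distributions to small total variation error $\varepsilon$ takes, in the worst case,
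$$
\Theta\!\left(\frac{nN^2}{\varepsilon^2}\,\min\big\{n^2,\ \min\{R,n\}+\log K\big\}\right)
$$
Gaussian measurements. Entangled Wigner-positive measurements do no better.

2. **The largest possible advantage.** Every yes/no question about a Gaussian state that can be decided from $N$ copies can be decided from $O(nN^2)$ single-copy Gaussian measurements. Every $N$-copy procedure with classical output can be simulated to constant error from $O(n^2N^2)$ of them. Both bounds are attained.

3. **Classical shadows for all bounded observables.** Any $K$ observables of norm at most one can be estimated from $O(n\log(2K)/\varepsilon^2)$ Gaussian measurements. There is no restriction on their locality, rank or photon number. For small $K$ this is a factor $n$ below the cost of learning even the Wigner distribution.

4. **No advantage for predicting prescribed experiments.** For up to $e^{O(n)}$ single-copy measurements with arbitrary outcome sets, Gaussian measurements achieve the rate $n^2/\varepsilon^2$, which is optimal in the worst case among all strategies. The $n^3$ barrier of [1] is reached only when $e^{\Omega(n^2)}$ measurements must be predicted together.

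| Task concerning $\rho^{\otimes N}$ | Cost through tomography | Optimal cost (Theorems 1 and 3) |
|---|---|---|
| Estimate one bounded observable | $n^3N^2/\varepsilon^2$ | $nN^2/\varepsilon^2$ |
| Estimate $K$ bounded observables | $n^3N^2/\varepsilon^2$ | $nN^2\min\{n^2,\log 2K\}/\varepsilon^2$ |
| Predict or sample one measurement | $n^3N^2/\varepsilon^2$ | $n^2N^2/\varepsilon^2$ |
| Predict $K$ measurements | $n^3N^2/\varepsilon^2$ | $nN^2\min\{n^2,n+\log K\}/\varepsilon^2$ |
| Prepare the state ($\varepsilon\ge e^{-n}$) | $n^3N^2/\varepsilon^2$ | $n^3N^2/\varepsilon^2$ |

*Table 1. Worst-case number of copies for Gaussian or Wigner-positive measurements, up to constants and the additive term $\Lambda$.*

## 2 Preliminaries

We use the conventions of [1]. The Gaussian state $\rho(\mu,\Sigma)$ has Wigner distribution $\mathcal N(\mu,\Sigma)$ on $\mathbb R^{2n}$, and the vacuum has $\Sigma=I/2$. A Gaussian measurement with seed covariance $V$ returns a sample of $\mathcal N(\mu,\Sigma+V)$. Heterodyne detection is the case $V=I/2$.

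A POVM on any number of copies is *classical* if all its elements have non-negative Wigner functions. This includes adaptive and entangled Gaussian strategies.

The unknown state has arbitrary mean and satisfies $\|\Sigma\|_{\rm op}\le\bar E$, where $\bar E\ge16$. The adaptive single-copy Gaussian procedure of [2] finds a seed $V\le2\Sigma$, with probability at least $1-\varepsilon/10$, from
$$
\Lambda=O\big((n+\log\varepsilon^{-1}+\log\log\log\bar E)\log\log\bar E\big)
$$
copies. We call this step *calibration*. Under the promise $\Sigma\ge I/4$, which covers all passive states, we take $V=I/2$ and $\Lambda=0$. Our protocols then use only heterodyne detection.

Throughout, $N$ counts the copies on which the *target* measurement acts, and $M$ counts the copies that the learner consumes. We consider three tasks, each to be solved for every allowed $\rho$.

- **Prediction.** Given $K$ POVMs on $N$ copies, each with at most $R$ outcomes, output $K$ distributions. With probability at least $2/3$, all must be within total variation (TV) distance $\varepsilon$ of the respective outcome distributions on $\rho^{\otimes N}$.
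- **Sampling.** Given one such POVM, output one random outcome. Its law, averaged over the learner's data, must be within TV distance $\varepsilon$ of the true law.
- **Preparation.** Measure the copies, then prepare a state that depends only on the outcomes. The average output must be within trace distance $\varepsilon$ of $\rho^{\otimes N}$.

We allow $2\le R\le\infty$, including continuous outcomes, and write
$$
r=\min\{R,n\},\qquad w=\min\{n^2,\ r+\log K\}.
$$
Estimating an observable $O$ with $\|O\|\le1$ amounts to predicting the POVM $(I\pm O)/2$. We assume $0<\varepsilon\le\varepsilon_0$. The symbols $\varepsilon_0,c,C$ denote positive absolute constants, and $c,C$ may change between lines.

## 3 Results

### 3.1 Warm-up: how fast can an expectation value vary?

It is shown in [1] that the trace distance between nearby Gaussian states exceeds the TV distance of their Wigner functions by a factor of at most $O(\sqrt n)$. This controls the first derivative of an expectation value with respect to $\Sigma$. It suffices for telling two known states apart.

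With only $O(n)$ samples of an unknown state, however, the empirical covariance is too inaccurate for a first-order argument. We need to control all derivatives.

**Lemma 1 (All-order smoothness).** *Let $\rho(\mu,\Sigma)$ be an $n$-mode Gaussian state and $O$ a Hermitian operator with $\|O\|\le1$. Put $G(z)=\operatorname{Tr}[O\rho(\mu+\Sigma^{1/2}z,\Sigma)]$. For $0\le t<1$,*
$$
\sum_{j\ge0}\frac{t^j}{j!}\,\|\nabla^jG(0)\|^2\le(1-t^2)^{-n},
$$
*where the norm of a tensor is the Euclidean norm of its entries. Equality holds for the parity operator on the vacuum.*

*Proof sketch.* The left side is the expectation of $O\otimes O$ in the Gaussian operator with covariance $\left(\begin{smallmatrix}\Sigma&t\Sigma\\t\Sigma&\Sigma\end{smallmatrix}\right)$. This operator can violate the uncertainty principle at first order in $t$, and its trace norm can be $(1-t)^{-n}$.

Since the observable is a product, we may transpose the second factor. This reverses the momentum correlations and cancels the first-order violation, leaving trace norm at most $(1-t^2)^{-n}$. See Appendix B. ∎

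The two scales $t\sim n^{-1/2}$ and $t\sim n^{-1}$ in this argument produce the rates $n$ for observables and $n^2$ for general measurements.

### 3.2 Lower bounds for classical measurements

**Theorem 1 (Lower bounds).** *For all $n,N,K\ge1$, $R\ge2$ and $\varepsilon\le\varepsilon_0$, a learner using classical measurements needs*

1. *$M=\Omega(nwN^2/\varepsilon^2)$ copies for prediction, for some list of target POVMs;*
2. *$M=\Omega(nrN^2/\varepsilon^2)$ copies for sampling, for some target POVM;*
3. *$M=\Omega(n^3N^2/\varepsilon^2)$ copies for preparation, provided $\varepsilon\ge e^{-n}$.*

*These bounds hold for passive states with $\|\Sigma\|_{\rm op}\le1$, even when the targets are known before measuring.*

*Proof sketch.* All hard states contain about $\varepsilon$ photons in $N$ copies. The term $\log K$ comes from the ensemble of [1] with a rescaled temperature.

For sampling, we divide the modes into about $r$ groups, give each one of three temperatures, and ask where a photon is found. With too few Wigner samples, the probability of naming a group is nearly log-convex in its inverse variance. The true probability is approximately proportional to $0,1,2$, which is far from log-convex.

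For preparation, the photon lies in a random subspace of half the dimension. We show that the data cannot place any vector reliably inside that subspace. See Appendix C. ∎

### 3.3 Upper bounds with Gaussian measurements

Call $(\mu_0,\Sigma_0)$ a *pilot* if
$$
\|\Sigma^{-1/2}(\mu_0-\mu)\|\le\tfrac1{128},\qquad \|\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I\|_{\rm op}\le\tfrac1{128}.
$$
After calibration, a pilot costs $O(n)$ copies. It may be almost perfectly distinguishable from $\rho$. Our central result corrects it to an operator that imitates $\rho^{\otimes N}$ on any fixed measurement.

**Theorem 2 (A shadow of $N$ copies).** *Fix a pilot and a known matrix $0\le V\le4\Sigma$. From $2m$ independent samples of $\mathcal N(\mu,\Sigma+V)$ one can construct a Hermitian operator $\hat\rho_N$ of unit trace with the following property. For every fixed POVM $\{E_y\}$ on $N$ copies with at most $R$ outcomes, if $m\ge CnrN^2$, then*
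$$
\mathbb E\sum_y\big|\operatorname{Tr}E_y(\hat\rho_N-\rho^{\otimes N})\big|\le C\sqrt{\frac{nrN^2}{m}}.
$$
*For continuous outcomes the sum is the $L^1$ norm of a signed measure. The operator $\hat\rho_N$ does not depend on the POVM and need not be positive.*

*Proof sketch.* Expand $\rho(\mu,\Sigma)^{\otimes N}$ around the pilot to a degree proportional to $m$, and estimate the resulting polynomial without bias. The truncation error is exponentially small. The fluctuation at order $k$ is governed by the $k$th derivative at the true state. Lemma 1 and its counterpart for POVMs make these contributions decay geometrically. See Appendix D.1. ∎

**Theorem 3 (Matching upper bounds).** *For all $n,N,K\ge1$, $R\ge2$ and $\varepsilon\le\varepsilon_0$, single-copy Gaussian measurements solve*

1. *prediction with $O(nwN^2/\varepsilon^2)+\Lambda$ copies;*
2. *sampling with $O(nrN^2/\varepsilon^2)+\Lambda$ copies;*
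3. *preparation with $O(n^3N^2/\varepsilon^2)+\Lambda$ copies, provided $\varepsilon\ge e^{-n}$.*

*The targets may be revealed after the measurements, as long as they are independent of the data.*

*Proof sketch.* Part 2 follows from Theorem 2, and part 3 from tomography. For part 1, ordinary repetition would give $r\log K$ where we want $r+\log K$.

Instead we add artificial Gaussian noise to one data set many times and apply Theorem 2 to each perturbed set. This gives a list of $\operatorname{poly}(K)$ candidates that contains a good one except with probability $O(1/K)$. Choosing among the candidates requires only two-outcome measurements, which are cheap to predict. See Appendix D.2. ∎

### 3.4 On the size of the non-Gaussian advantage

**Corollary 1 (Decision problems).** *Suppose some measurement on $N$ copies distinguishes two sets of allowed Gaussian states, with error at most $1/3$ on every state. Then $O(nN^2)+\Lambda$ single-copy Gaussian measurements do so too. For every $n,N$, some such problem needs $\Omega(nN^2)$ copies with classical measurements.*

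**Corollary 2 (Classical shadows).** *Any $K$ single-copy observables of norm at most one, chosen independently of the data, can be estimated simultaneously to error $\varepsilon$ with probability $2/3$ from $O(n\log(2K)/\varepsilon^2)+\Lambda$ single-copy Gaussian measurements.*

**Corollary 3 (Optimality among all measurements).** *For $N=1$, $R=\infty$ and $\log K=O(n)$, prediction is solved by $O(n^2/\varepsilon^2)+\Lambda$ single-copy Gaussian measurements. For sufficiently large $n$, arbitrary measurements need $\Omega(n^2/\varepsilon^2)$ copies, already for $K=1$.*

The upper bounds are cases of Theorem 3. For Corollary 1, estimate the acceptance probability to a small constant error and compare it with $1/2$. The two lower bounds are proved in Appendix C.4.

## 4 Discussion

### 4.1 Prior work and context

The closest work is [1]. We use its reduction of classical measurements to Wigner samples, which rests on [7], and its hard ensembles, which adapt [18]. Its cubic lower bound corresponds to $N=1$ and $\log K\asymp n^2$ in Theorem 1. The coefficient $j=2$ in Lemma 1 gives the infinitesimal form of its $\sqrt n$ inequality for covariances.

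Later papers determine the cost of tomography with collective measurements [3], with limited entanglement or a temperature promise [4, 5], and as a function of energy [6]. The outlook of [4] asks for a comparison beyond full tomography. Theorems 1 and 3 give that comparison in the worst case over tasks. To our knowledge, no bound better than tomography was previously available for an arbitrary bounded observable or POVM.

Predicting many observables is the subject of shadow tomography [8] and classical shadows [9]. The continuous-variable versions [10, 11] cover general states, at a cost that grows exponentially with the number of modes on which a general observable acts. We assume a Gaussian state and obtain linear dependence.

Several ingredients have a long history. Partial transposition is a standard tool in data hiding [12], and the trace norm of a partially transposed Gaussian state was computed in [13]. Correcting a pilot through unbiased polynomial estimates is a classical method [14, 15]. Smooth functionals of Gaussian parameters are treated in [16]. Our selection step is the minimum-distance method [17], and the way we generate candidates is an elementary form of Borell's reverse hypercontractivity [21]. The main new ingredients are the all-order derivative bounds for arbitrary quantum measurements.

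### 4.2 Open problems

**Running time.** The construction uses high-order derivatives of the target probabilities. For which observables can it be implemented efficiently?

**Adaptive questions.** What is the optimal cost when each target may depend on earlier answers?

**Remaining ranges.** Gaussian tomography has an unavoidable $\log\log\bar E$ cost [6]. We do not know how much of $\Lambda$ is necessary for a fixed observable. We also leave open the exact preparation cost for $\varepsilon<e^{-n}$.

### 4.3 Potential applications

Corollary 3 applies to the photon-number distribution of a Gaussian boson sampler whose state is Gaussian. One set of $O(n^2/\varepsilon^2)+\Lambda$ Gaussian measurements determines that distribution, at the level of sample complexity, behind each of exponentially many prescribed interferometers.

In sensing problems where the receiver is handed copies of a Gaussian state, Corollary 1 limits what any improved receiver can gain over Gaussian detection.

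## Appendix A. Notation and known results

Write $\hat X=(\hat x_1,\dots,\hat x_n,\hat p_1,\dots,\hat p_n)$. A trace-class operator $T$ is determined by its characteristic function $\chi_T(\xi)=\operatorname{Tr}(Te^{i\xi\cdot\hat X})$.

**Fact 1 (Gaussian operators).** For $\operatorname{Re}v>0$, the single-mode operator
$$
\tau_v=\frac1{v+1/2}\sum_{k\ge0}\zeta(v)^k|k\rangle\langle k|,\qquad \zeta(v)=\frac{v-1/2}{v+1/2},
$$
is trace class and holomorphic in $v$. Its characteristic function is $e^{-v\|\xi\|^2/2}$. For real $v$, summing the series gives $\|\tau_v\|_1=\max\{1,1/(2v)\}$.

By Williamson's theorem, every real $\Sigma>0$ defines a trace-class operator $\rho(\mu,\Sigma)$ with characteristic function $e^{i\xi\cdot\mu-\xi^T\Sigma\xi/2}$. A Gaussian unitary maps it to $\bigotimes_a\tau_{\nu_a}$, where the $\nu_a$ are the symplectic eigenvalues. It is a state exactly when all $\nu_a\ge1/2$. Multiplying its characteristic function by a polynomial amounts to taking commutators with quadratures, and gives another trace-class operator.

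**Fact 2 ([7], [1, App. C.1]).** A classical measurement on $M$ copies of a Gaussian state can be simulated exactly from $M$ independent Wigner samples.

**Fact 3 (Gaussian probability [20]).**

(a) Take $m$ samples from a $d$-dimensional Gaussian whose covariance has norm at most $C$, and let $L\ge1$. With probability at least $1-e^{-L}$, the empirical mean and the empirical covariance about the true mean have Euclidean and operator-norm errors at most $C(\sqrt{(d+L)/m}+(d+L)/m)$.

(b) A standard Gaussian vector or symmetric matrix of size $d$, real or complex, has $\mathbb E\|Z\|_{\rm op}^k\le(C(d+k))^{k/2}$.

(c) A polynomial $f$ of degree $k\ge1$ in Gaussian variables satisfies $\|f\|_{L^2}\le C^k\|f\|_{L^1}$.

(d) The closed $\sqrt{2L}$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-L}$.

**Fact 4 (Tomography [2]).** After calibration, $O(n^2(n+L)/\delta^2)$ Gaussian measurements learn the state to small trace distance $\delta$ with probability $1-e^{-L}$.

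Indeed, Fact 3(a) gives relative errors at most $\gamma=C\sqrt{(n+L)/m}$ in the mean and covariance. Dividing the estimated covariance by $1-\gamma$ makes it physical. The Wigner TV error is then $O(\sqrt n\,\gamma)$, so the trace distance is $O(n\gamma)$ by [1, App. B.1].

**Fact 5 ([18, Lemma 6.4], [1, App. C.1]).** For large $n$ there are $e^{cn^2}$ real orthogonal projectors $\Pi_a$ on $\mathbb R^n$, each of rank $\lceil n/9\rceil$, with $\operatorname{Tr}\Pi_a\Pi_b\le n/18$ for $a\ne b$.

## Appendix B. Smoothness of Gaussian states

Fix a state $\rho=\rho(\mu,\Sigma)$. Let $\partial^j\rho$ be the tensor whose entry $(a_1,\dots,a_j)$ is the Hermitian operator with characteristic function
$$
\chi_\rho(\xi)\prod_{l=1}^j i(\Sigma^{1/2}\xi)_{a_l}.
$$
These are the derivatives of $z\mapsto\rho(\mu+\Sigma^{1/2}z,\Sigma)$ at zero. For $\mathbf j=(j_1,\dots,j_N)$, put $\partial^{\mathbf j}=\partial^{j_1}\rho\otimes\dots\otimes\partial^{j_N}\rho$. Traces of such tensors are taken entrywise.

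### B.1 Two correlated replicas

Define
$$
\omega^{(j)}=\frac1{j!}\sum_{a_1,\dots,a_j}(\partial^j\rho)_{a_1\dots a_j}\otimes(\partial^j\rho)_{a_1\dots a_j}.
$$
Its characteristic function is $\chi_\rho(\xi)\chi_\rho(\xi')(-\xi^T\Sigma\xi')^j/j!$. For a bounded Hermitian $O$ on $N$ copies,
$$
\frac{\|\operatorname{Tr}(O\,\partial^{\mathbf j})\|^2}{j_1!\cdots j_N!}=\operatorname{Tr}\Big[(O\otimes O)\bigotimes_{i=1}^N\omega^{(j_i)}\Big].\tag{1}
$$
Here the first $O$ acts on the first members of the $N$ pairs, and the second on the second members.

The characteristic function shows that $\omega^{(j)}$ transforms covariantly under Gaussian unitaries. In this subsection we may therefore assume $\rho=\bigotimes_a\tau_{\nu_a}$.

Let $U$ be the balanced beam splitter between the two replicas. For complex $|t|<1$, put
$$
\omega_t=U\Big(\bigotimes_{a=1}^n\tau_{\nu_a(1+t)}\otimes\tau_{\nu_a(1-t)}\Big)U^\dagger.\tag{2}
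$$
This is holomorphic in trace norm and has characteristic function $\chi_\rho(\xi)\chi_\rho(\xi')e^{-t\xi^T\Sigma\xi'}$. Hence $\omega_t=\sum_jt^j\omega^{(j)}$, with absolute convergence in trace norm.

**Lemma B.1.** *For Hermitian $O$ on $N$ copies with $\|O\|\le1$, and $t_i\in[0,1)$,*
$$
\sum_{\mathbf j}\|\operatorname{Tr}(O\,\partial^{\mathbf j})\|^2\prod_i\frac{t_i^{j_i}}{j_i!}\le\prod_i(1-t_i^2)^{-n}.
$$

*Proof.* By (1), the left side equals $\operatorname{Tr}[(O\otimes O)\bigotimes_i\omega_{t_i}]$. Let $\omega_t'$ be the Gaussian operator obtained from $\omega_t$ by reversing the momenta of the second replica. For mode $a$, its position and momentum covariance blocks are
$$
\nu_a\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad \nu_a\begin{pmatrix}1&-t\\-t&1\end{pmatrix}.
$$
Their product is $\nu_a^2(1-t^2)I$, so both symplectic eigenvalues equal $\nu_a\sqrt{1-t^2}$. Since $\nu_a\ge1/2$, Fact 1 gives $\|\omega_t'\|_1\le(1-t^2)^{-n}$.

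Transposition in the Fock basis reverses momenta. Thus
$$
\operatorname{Tr}\Big[(O_1\otimes O_2)\bigotimes_i\omega_{t_i}\Big]=\operatorname{Tr}\Big[(O_1\otimes O_2^T)\bigotimes_i\omega'_{t_i}\Big]
$$
when $O_1,O_2$ are displacement operators. Both sides are separately weak-\* continuous, and displacement operators have weak-\* dense span. The identity therefore holds for all bounded $O_1,O_2$. Now use $\|O\otimes O^T\|\le1$. ∎

Lemma 1 is the case $N=1$. For its equality statement, note that $U$ preserves total parity and that $\tau_v$ has parity expectation $1/(2v)$. With all $\nu_a=1/2$, equation (2) gives $(1-t^2)^{-n}$.

For a finite POVM $E=\{E_y\}$ and a tensor $T$ of operators, define the seminorm
$$
\|T\|_E=\sum_y\|\operatorname{Tr}(E_yT)\|.
$$
For a single operator $T$, we have $\|T\|_E\le\|T\|_1$.

**Lemma B.2.** *Let $E$ be a POVM on $N$ copies with at most $R<\infty$ outcomes. For either choice $(\alpha,q)=(\sqrt R,n)$ or $(\alpha,q)=(1,n^2)$,*
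$$
\|\partial^{\mathbf j}\|_E\le\alpha\prod_{i:\,j_i>0}\big(Cj_i(j_i+q)\big)^{j_i/4}.
$$

*Proof. First choice.* Keep one term in Lemma B.1 and set $t_i^2=j_i/(j_i+2n)$. This gives
$$
\|\operatorname{Tr}(O\,\partial^{\mathbf j})\|^2\le\prod_{i:\,j_i>0}j_i!\,\big(e(1+2n/j_i)\big)^{j_i/2}.
$$
Put $v_y=\operatorname{Tr}(E_y\partial^{\mathbf j})$, and let $s_y$ be independent uniform signs. Then
$$
\Big(\sum_y\|v_y\|\Big)^2\le R\sum_y\|v_y\|^2=R\,\mathbb E\Big\|\sum_ys_yv_y\Big\|^2.
$$
Apply the preceding bound to $O=\sum_ys_yE_y$ and use $j!\le j^j$.

*Second choice.* Let $\nu\ge1/2$ and $0\le u<1$. The map $\zeta$ sends the disc $\{\nu(1+t):|t|\le u\}$ to a disc whose real diameter has endpoints $\zeta(\nu(1\pm u))$. It is increasing on the positive axis and satisfies $-\zeta(v)=\zeta(1/(4v))$. Both endpoints therefore have modulus at most $\zeta(\nu/(1-u))$. Also,
$$
|\nu(1+t)+\tfrac12|\ge(1-u)^2\Big(\frac\nu{1-u}+\frac12\Big).
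$$
So each diagonal entry of $\tau_{\nu(1+t)}$ is bounded in modulus by that of $(1-u)^{-2}\tau_{\nu/(1-u)}$.

Let $\sigma_u=\rho(0,\Sigma/(1-u))$, which is a state. The operator $\sigma_u\otimes\sigma_u$ commutes with $U$, so it is diagonal in the same basis as all the $\omega_t$. Cauchy's estimate gives, entrywise in that basis,
$$
|\omega^{(j)}|\le u^{-j}(1-u)^{-4n}\,\sigma_u\otimes\sigma_u.
$$
At $u_j=j/(j+4n)$, the scalar factor is at most $\beta_j=(e(1+4n/j))^j$, with $\beta_0=1$.

These bounds on diagonal operators can be tensored. Since $E_y\otimes E_y\ge0$, equation (1) yields
$$
\|\operatorname{Tr}(E_y\partial^{\mathbf j})\|\le\Big(\prod_ij_i!\,\beta_{j_i}\Big)^{1/2}\operatorname{Tr}\Big[E_y\bigotimes_i\sigma_{u_{j_i}}\Big].
$$
The traces on the right sum to one. Finally, $(1+4n/j)^2\le32(1+n^2/j)$ for $j\ge1$. ∎

### B.2 Varying the mean and covariance

Use coordinates $\theta=(a,\Delta)$, with $\Delta$ symmetric, for the parameters
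$$
\big(\mu+\Sigma^{1/2}a,\ \ \Sigma+\Sigma^{1/2}\Delta\Sigma^{1/2}\big).
$$
The true state is at $\theta=0$. Derivative tensors refer to the Euclidean structure $\|a\|^2+\|\Delta\|_{\rm F}^2$. We also use the norm $|\theta|_*=\max\{\|a\|,\|\Delta\|_{\rm op}\}$. Write $\Phi(\theta)=\rho(\theta)^{\otimes N}$.

**Lemma B.3.** *The map $\Phi$ extends holomorphically in trace norm to complex $\theta$ with $|\theta|_*<1/16$. On this set, $\|\Phi(\theta)\|_1\le C^{nN}$.*

*Proof.* It suffices to treat $N=1$. Expand
$$
f(z)=e^{a^Tz+z^T\Delta z/2}=\sum_j\langle c_j,z^{\otimes j}\rangle,
$$
where the pairing is bilinear and the symmetric tensors $c_j$ are polynomial in $\theta$. For a standard complex Gaussian $Z\in\mathbb C^{2n}$,
$$
\sum_j4^jj!\,\|c_j\|^2=\mathbb E|f(2Z)|^2\le\mathbb E\,e^{\|Z\|/4+\|Z\|^2/4}\le C4^n.
$$
Lemma B.1 at $t=1/2$ and trace-norm duality give
$$
\|\langle c_j,\partial^j\rho\rangle\|_1\le2\big(j!\,2^j(4/3)^n\big)^{1/2}\|c_j\|\le C^n2^{-j/2}.
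$$
The series $\sum_j\langle c_j,\partial^j\rho\rangle$ thus converges uniformly. Its characteristic function is $\chi_\rho(\xi)f(i\Sigma^{1/2}\xi)$, which is that of $\rho(\theta)$. ∎

**Lemma B.4.** *For either choice of $(\alpha,q)$ in Lemma B.2 and every $k\ge1$,*
$$
\|\nabla^k\Phi(0)\|_E\le\alpha\sqrt{k!}\,\big(C(qN^2+k)\big)^{k/2}.
$$

*Proof.* By the characteristic function, differentiation in $a$ acts as $\partial$, and differentiation in $\Delta$ acts as $\frac12\partial^2$. Applying $k_i$ parameter derivatives to copy $i$ therefore gives $2^{k_i}$ blocks. Each is $\partial^{j_i}\rho$ times a factor at most one, for some $k_i\le j_i\le2k_i$.

The product rule, Lemma B.2 and $l!\ge(l/e)^l$ now give
$$
\frac{\|\nabla^k\Phi(0)\|_E}{k!}\le\alpha C^k\sum_{k_1+\dots+k_N=k}\ \prod_{i:\,k_i>0}(1+q/k_i)^{k_i/2}\le\alpha C^kx^{-k}g(x)^N
$$
for every $x>0$, where $g(x)=1+\sum_{l\ge1}x^l(1+q/l)^{l/2}$.

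Suppose $x^2\le1/8$ and put $u=x\sqrt{2q}$. We have $(1+q/l)^{l/2}\le2^{l/2}(1+q^{l/2}/\sqrt{l!})$. Cauchy–Schwarz gives $\sum_{l\ge0}u^l/\sqrt{l!}\le\sqrt2e^{u^2}$. Hence
$$
g(x)\le1+2u+\sqrt2\,ue^{u^2}\le e^{4u+u^2}.
$$
Choose $x^2=k/(8(qN^2+k))$. Then $u\le\sqrt k/(2N)$, so $g(x)^N\le e^{3k}$. The claim follows from $k!\le\sqrt{k!}\,k^{k/2}$. ∎

## Appendix C. Lower bounds

In Sections C.1–C.3, Fact 2 lets us assume that the learner holds $M$ Wigner samples.

### C.1 Sampling

Put $b=\min\{R-1,n\}\ge r/2$ and $g=\lfloor n/b\rfloor\ge n/(2b)$. Form $b$ groups of $g$ modes, leaving any other modes in the vacuum. Assume $\varepsilon\le1/2400$, and set
$$
h=\frac{600\varepsilon}{bgN}\le\frac14.
$$
Give each group an independent uniform level $\ell\in\{0,1,2\}$. Its modes are thermal with quadrature variance $1/(2(1-\ell h))$.

The target POVM returns $i\in\{1,\dots,b\}$ if the $N$ copies contain exactly one photon in total and that photon lies in group $i$. Otherwise it returns $0$.

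Each mode has mean occupation at most $2h$. The probability $p_{\rm vac}$ of no photons is therefore at least $1-2hbgN\ge1/2$. A group of level $\ell$ is returned with probability
$$
gN\,\frac{\ell h}{2-\ell h}\,p_{\rm vac}.
$$
This is zero for $\ell=0$, at least $150\varepsilon/b$ for $\ell=1$, and at most $1200\varepsilon/b$ for $\ell=2$.

Let $P_\ell$ be the probability, including the random levels, that a successful sampler names a group of level $\ell$. Then
$$
P_0\le\varepsilon,\qquad P_1\ge49\varepsilon,\qquad P_2\le401\varepsilon.\tag{3}
$$

The data from a group of level $\ell$ have density
$$
W_\ell(x)=\Big(\frac{1-\ell h}{\pi}\Big)^{gM}e^{-(1-\ell h)\|x\|^2},\qquad x\in\mathbb R^{2gM}.
$$
Consequently,
$$
W_1^2=\Big(\frac{(1-h)^2}{1-2h}\Big)^{gM}W_0W_2\le e^{2gMh^2}W_0W_2.
$$
Let $\phi_i(x)$ be the probability of outputting $i$ when group $i$ has data $x$, averaged over all other groups. It does not depend on the level of group $i$, and $P_\ell=\frac13\sum_i\int\phi_iW_\ell$. Cauchy–Schwarz gives $P_1^2\le e^{2gMh^2}P_0P_2$.

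By (3), $gMh^2\ge c$. Thus
$$
M\ge c\,b^2gN^2/\varepsilon^2\ge c\,nrN^2/\varepsilon^2,
$$
which proves part 2 of Theorem 1.

### C.2 Prediction

**The term $r$.** Use the family of Section C.1 with parameter $\varepsilon'=10\varepsilon$. Its outcome distributions put mass at most $1200\varepsilon'$ outside the outcome $0$. The family therefore has TV diameter at most $1200\varepsilon'$.

Run an $\varepsilon$-accurate predictor a constant number of times. Select an output within $2\varepsilon$ of a majority of the outputs, if one exists, and replace it by the nearest member of the family. The result has error at most $6\varepsilon$ except with probability $1/6000$.

Its expected error is then at most $8\varepsilon\le\varepsilon'$. Drawing from it solves the sampling task on this family. So prediction needs $\Omega(nrN^2/\varepsilon^2)$ samples.

**The term $\log K$.** We rescale the argument of [1, App. C.1]. If $n$ or $K$ is bounded by a constant, the previous bound suffices. Otherwise take $K'=\min\{K,\lfloor e^{cn^2}\rfloor\}\ge8$ projectors from Fact 5. Let $\rho_a$ be centered with
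$$
\Sigma_a=\tfrac12I+\eta(\Pi_a\oplus\Pi_a),\qquad \eta=\frac{72\varepsilon}{nN}.
$$
Let $E_a$ project onto the absence of photons, in all $N$ copies, in the modes orthogonal to $\Pi_a$. Then $\operatorname{Tr}E_a\rho_a^{\otimes N}=1$. For $b\ne a$,
$$
\operatorname{Tr}E_a\rho_b^{\otimes N}=\det\big(I+\eta(I-\Pi_a)\Pi_b(I-\Pi_a)\big)^{-N}\le\Big(1+\frac{\eta n}{18}\Big)^{-N}\le\frac1{1+4\varepsilon}<1-2\varepsilon.
$$
Predicting the POVMs $\{E_a,I-E_a\}$ therefore identifies the state.

The KL divergence between two of the Wigner distributions is
$$
\operatorname{Tr}\Big[\Big(I-\frac{2\eta}{1+2\eta}\Pi_b\Big)(I+2\eta\Pi_a)-I\Big]\le4\eta^2n.
$$
Fano's inequality gives $4M\eta^2n\ge\frac23\log K'-\log2\ge\frac13\log K'$. Hence $M=\Omega(nN^2\min\{n^2,\log K\}/\varepsilon^2)$. The larger of the two bounds proves part 1 of Theorem 1.

### C.3 Preparation

Let $\Pi$ be a uniformly random real projector of rank $s=\lfloor n/2\rfloor$. Take the centered state with
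$$
\Sigma=\tfrac12I+\eta(\Pi\oplus\Pi),\qquad \eta=\frac{14\varepsilon}{sN}.
$$
The $N$ copies contain exactly one photon with probability $sN\eta(1+\eta)^{-sN-1}\ge7\varepsilon$. That photon always lies in the range of $\Pi$.

Given data $\mathbf x$, compress the prepared state to the one-photon space $\mathbb C^n\otimes\mathbb C^N$ and trace out the second factor. The resulting matrix $T(\mathbf x)$ is positive semidefinite and has trace at most one. Successful preparation implies
$$
\mathbb E\operatorname{Tr}T\ge6\varepsilon,\qquad \mathbb E\operatorname{Tr}[(I-\Pi)T]\le\varepsilon.\tag{4}
$$

The data consist of $2M$ independent vectors $x_l\sim\mathcal N(0,I/2+\eta\Pi)$ in $\mathbb R^n$. The posterior density of $\Pi$ is proportional to $e^{\operatorname{Tr}\Pi S}$, where
$$
S=\frac{2\eta}{1+2\eta}\Big(\sum_lx_lx_l^T-MI\Big).
$$
Put $A_{ab}=e_ae_b^T-e_be_a^T$. Direct computation gives
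$$
\sum_{a<b}[A_{ab},[A_{ab},\Pi]]=-2(n\Pi-sI),\qquad
\sum_{a<b}[A_{ab},\Pi]\operatorname{Tr}([A_{ab},\Pi]S)=2[\Pi,[\Pi,S]].
$$
The rotations generated by the $A_{ab}$ preserve the prior. Integrating by parts along them yields
$$
n\,\mathbb E[\Pi\mid\mathbf x]-sI=\mathbb E\big[[\Pi,[\Pi,S]]\ \big|\ \mathbf x\big].
$$
The double commutator equals $\Pi S(I-\Pi)+(I-\Pi)S\Pi$, whose norm is at most $\|S\|_{\rm op}$. Whenever $\|S\|_{\rm op}\le n/4$, we therefore have $\mathbb E[I-\Pi\mid\mathbf x]\ge I/4$.

By Fact 3(a), with probability at least $1-e^{-n}$,
$$
\|S\|_{\rm op}\le C\big(M\eta^2+\eta\sqrt{nM}+\eta n\big).
$$
If $M\eta^2\le cn$ and $\varepsilon_0$ is small, this is at most $n/4$. Since $e^{-n}\le\varepsilon$, it follows that
$$
\mathbb E\operatorname{Tr}[(I-\Pi)T]\ge\tfrac14(6\varepsilon-e^{-n})>\varepsilon,
$$
contradicting (4). Thus $M\ge cn/\eta^2=\Omega(n^3N^2/\varepsilon^2)$. This completes the proof of Theorem 1. ∎

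### C.4 The lower bounds in Corollaries 1 and 3

For Corollary 1, compare the vacuum with the thermal state of occupation $2/(nN)$ in every mode. Photon counting on $N$ copies errs with probability at most $(1+2/(nN))^{-nN}\le1/3$. The KL divergence from the first Wigner distribution to the second is at most $8/(nN^2)$. Fact 2 and Pinsker's inequality give $M=\Omega(nN^2)$.

For Corollary 3, use the centered states with
$$
\Sigma_a=\Big(I-\frac{\delta}{\sqrt n+\delta}\Pi_a\Big)\oplus\Big(I+\frac\delta{\sqrt n}\Pi_a\Big).
$$
By [1, App. C.2.1], the uniform ensemble of their $M$-fold tensor powers has Holevo information $O(M\delta^2)$.

Take heterodyne detection as the target. The outcome covariances have eigenvalues in $[1,3]$ and pairwise Frobenius distance at least $\delta/3$. Their TV distances are therefore $\Omega(\delta)$ [19]. For $\delta=C\varepsilon$, prediction identifies $a$. The Holevo and Fano inequalities give $M=\Omega(n^2/\varepsilon^2)$. ∎

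## Appendix D. Upper bounds

### D.1 Proof of Theorem 2

**The estimator.** From each pair of samples $x_i,x_i'$, form the unbiased parameter estimate
$$
\hat\theta_i=\Big(\frac{x_i+x_i'}2,\ \ \frac{(x_i-x_i')(x_i-x_i')^T}2-V\Big).
$$
Let $P$ be the Taylor polynomial of $\Phi$ at the pilot $\theta_0$, of degree $J=\lfloor c_1m\rfloor$. The constant $c_1\le1/2$ is fixed below. Define
$$
\hat\rho_N=\sum_{k=0}^J\frac1{k!\binom mk}\sum_{i_1<\dots<i_k}\nabla^kP(\theta_0)\big[\hat\theta_{i_1}-\theta_0,\dots,\hat\theta_{i_k}-\theta_0\big].\tag{5}
$$
This operator is Hermitian. It has unit trace because $\operatorname{Tr}\Phi\equiv1$.

The construction is invariant under affine changes of parameters. We may therefore analyze it in the coordinates of Section B.2, although the learner does not know them.

Expression (5) is symmetric in the $\hat\theta_i$ and affine in each of them. It equals $P(\theta)$ when all of them equal $\theta$. By polarization, these properties determine it uniquely. So (5) remains valid, for the same polynomial $P$, with the expansion point $\theta_0$ replaced by the true parameter $0$.

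**Fluctuations.** Assume first that the POVM is finite. In these coordinates, the samples have covariance $B\le5I$. The two components of $\hat\theta_i$ are independent and centered. The first has covariance $B/2$. The inner product of the second with a symmetric matrix $H$ has variance $2\operatorname{Tr}(HBHB)\le50\|H\|_{\rm F}^2$. Thus $\operatorname{Cov}(\hat\theta_i)\le50I$.

Terms with different index sets are uncorrelated. The order-$k$ contribution to $\operatorname{Tr}(E_y\hat\rho_N)$ therefore has second moment at most
$$
\frac{50^k\|\operatorname{Tr}(E_y\nabla^kP(0))\|^2}{k!^2\binom mk}\le\frac{(100/m)^k}{k!}\|\operatorname{Tr}(E_y\nabla^kP(0))\|^2,
$$
where we used $k\le m/2$. Taking square roots and summing over $k$ and $y$ gives
$$
\mathbb E\|\hat\rho_N-P(0)\|_E\le\sum_{k=1}^J\frac{(100/m)^{k/2}}{\sqrt{k!}}\|\nabla^kP(0)\|_E.\tag{6}
$$

**The remainder.** Put $\Psi=\Phi-P$. For complex $|\theta|_*\le1/128$ and $|z|\le2$, the point $\theta_0+z(\theta-\theta_0)$ lies in the domain of Lemma B.3. Cauchy's estimate in $z$ gives
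$$
\|\Psi(\theta)\|_1\le\eta:=C^{nN}2^{-J}.
$$
A second application shows that the homogeneous part $\Psi_k$ of degree $k$ at zero satisfies $\|\Psi_k(Z)\|_1\le\eta(128|Z|_*)^k$ for all complex $Z$.

Take $Z$ to be a standard complex Gaussian in parameter space. Then
$$
\mathbb E|\operatorname{Tr}E_y\Psi_k(Z)|^2=\frac{\|\operatorname{Tr}(E_y\nabla^k\Psi(0))\|^2}{k!}.
$$
Apply Fact 3(c) for each $y$, sum, and then use Fact 3(b):
$$
\|\nabla^k\Psi(0)\|_E\le C^k\sqrt{k!}\;\mathbb E\|\Psi_k(Z)\|_1\le\eta\sqrt{k!}\,\big(C(n+k)\big)^{k/2}.\tag{7}
$$

**Conclusion.** Choose $(\alpha,q)=(\sqrt R,n)$ if $R<n$, and $(1,n^2)$ otherwise. In both cases $\alpha^2q=nr$. If $\eta\le1$, then (6), (7) and Lemma B.4 give
$$
\mathbb E\|\hat\rho_N-\rho^{\otimes N}\|_E\le\eta+\alpha\sum_{k=1}^J\Big(\frac{C_1(qN^2+k)}m\Big)^{k/2},
$$
for an absolute constant $C_1\ge1$ independent of $J$.

Fix $c_1=1/(8C_1)$. For $m\ge CnrN^2$ with $C$ large, we have $\eta\le e^{-cm}$, and every ratio in parentheses is at most $1/4$. The right side is then at most
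$$
e^{-cm}+\alpha\sum_{k\ge1}2^{1-k}\sqrt{\frac{C_1(qN^2+k)}m}\le C\sqrt{\frac{nrN^2}m}.
$$

For an infinite outcome set, apply the choice $(1,n^2)$ to finite coarse-grainings. Given the pilot, $\hat\rho_N-\rho^{\otimes N}$ lies in a fixed finite-dimensional space of operators. One increasing sequence of finite partitions therefore recovers the $L^1$ norms of all the associated signed measures. Monotone convergence completes the proof. ∎

### D.2 Proof of Theorem 3

First calibrate, then measure all remaining copies with the seed $V\le2\Sigma$. By Fact 3(a), averaging $O(n+L)$ of the estimates $\hat\theta_i$ gives a pilot with probability at least $1-e^{-L}$. Below we condition on these two steps succeeding and use fresh samples.

If a signed measure of total mass one is within $L^1$ distance $\delta$ of a probability distribution, its normalized positive part is within TV distance $\delta$ of that distribution. Indeed, its negative mass is at most $\delta/2$, and the normalization moves it by twice that mass in $L^1$.

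**Sampling.** Take $L=\log(10/\varepsilon)$ and $m=\lceil CnrN^2/\varepsilon^2\rceil$. Theorem 2 gives a signed outcome measure with expected $L^1$ error at most $\varepsilon/2$. Draw from its normalized positive part. Including the failure probabilities of calibration and the pilot, the output law is within $\varepsilon$ of the target.

**Preparation.** Apply Fact 4 with $\delta=\varepsilon/(2N)$ and $L=2n$, and prepare $N$ copies of the estimate. The average error is at most $\varepsilon/2+e^{-2n}+\varepsilon/10\le\varepsilon$.

**Prediction.** The same tomographic estimate predicts all POVMs simultaneously with probability at least $2/3$, for every $\varepsilon\le\varepsilon_0$. This covers $w=n^2$. It remains to achieve $O(nN^2(r+\log K)/\varepsilon^2)$.

Set $L=\log(20K)$. Fix one target POVM $E$, with true outcome distribution $p$.

*Step 1: A list of candidates.* Let $\mathbf x$ be a batch of $2m$ samples, with $m=\lceil CnrN^2/\varepsilon^2\rceil$. Let $\mathbf z$ consist of $2m$ artificial samples of $\mathcal N(0,\Sigma_0)$. The sum $\mathbf x+\mathbf z$ has the known noise covariance $V+\Sigma_0\le4\Sigma$, so Theorem 2 applies to it.

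Let $h(\mathbf x)$ be the probability over $\mathbf z$ that the resulting signed measure is within $L^1$ distance $\varepsilon/10$ of $p$. Markov's inequality gives $\mathbb Eh\ge3/4$. Hence $\Pr[h\ge1/2]\ge1/2$. The function $h$ is continuous, being a Gaussian convolution of an indicator.

By Fact 3(d), except with probability $e^{-L}$, some $\mathbf x'$ with $h(\mathbf x')\ge1/2$ satisfies
$$
\sum_i(x_i-x_i')^T(\Sigma+V)^{-1}(x_i-x_i')\le2L.
$$
Since $\Sigma+V\le6\Sigma_0$, the corresponding sum with $\Sigma_0^{-1}$ is at most $12L$. The likelihood ratio of $\mathbf x'+\mathbf z$ with respect to $\mathbf x+\mathbf z$ thus has second moment at most $e^{12L}$. Cauchy–Schwarz gives
$$
\tfrac14\le h(\mathbf x')^2\le e^{12L}h(\mathbf x).
$$
Keep $\mathbf x$ fixed and draw $T=\lceil4Le^{12L}\rceil$ independent values of $\mathbf z$. Except with total probability $2e^{-L}$, one of the resulting signed measures $p_1,\dots,p_T$ is within $\varepsilon/10$ of $p$ in $L^1$.

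*Step 2: Selection.* For each pair $a,b$, let $s_{ab}$ be a $\pm1$-valued function giving the sign of $p_a-p_b$. The observable $O_{ab}=\int s_{ab}\,dE$ has norm at most one.

Take $CL$ fresh batches, each of $O(nN^2/\varepsilon^2)$ samples. Apply Theorem 2 with $R=2$ to each batch, and take medians over the batches. Since $\log T=O(L)$, this estimates all $\operatorname{Tr}(O_{ab}\rho^{\otimes N})$ to error $\varepsilon/10$, except with probability $e^{-L}$. Call the estimates $\hat o_{ab}$.

Choose the index $i$ that minimizes
$$
\max_{a,b}\Big|\int s_{ab}\,dp_i-\hat o_{ab}\Big|.
$$
A good candidate $p_g$ has value at most $\varepsilon/5$, so the chosen candidate does too. Testing with $s_{ig}$ gives $\|p_i-p_g\|_1\le2\varepsilon/5$, and hence $\|p_i-p\|_1\le\varepsilon/2$. Output the normalized positive part of $p_i$.

*Step 3: All targets.* Use the same pilot and the same physical samples for all $K$ POVMs. The total failure probability is at most
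$$
\varepsilon/10+e^{-L}+3Ke^{-L}<1/3.
$$
The number of copies is
$$
\Lambda+O\!\left(n+L+\frac{nrN^2}{\varepsilon^2}+\frac{nLN^2}{\varepsilon^2}\right)=\Lambda+O\!\left(\frac{nN^2(r+\log K)}{\varepsilon^2}\right).
$$
This completes the proof of Theorem 3. ∎
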